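# Memory and Examples in Learning Monotone Log-Term DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory needed to learn monotone DNF formulas with $k$ terms and $n$ variables from uniform positive examples, with no false positives, is investigated. For $k=\Theta(\log n)$ and error $n^{-O(1)}\le\epsilon\le 1/8$, it is shown that, up to factors $n^{o(1)}$, there are exactly two optimal ways to learn. One takes $4^k/\epsilon$ examples and $n$ bits of memory. The other takes $2^k/\epsilon$ examples and $n2^k$ bits. No trade-off between them exists. The lower bound is unconditional, and it holds even if the learner has unlimited time and makes $o(\log n)$ passes over its examples.

## 1 Introduction

Monotone disjunctive normal form formulas with at most $k$ terms, denoted $k$-term MDNF, have been studied since the beginning of Valiant's PAC model [14]. Sakai and Maruoka [12] showed that under the uniform distribution they can be learned in time polynomial in $n$, $2^k$ and $1/\epsilon$. Their algorithm uses only positive examples, and its hypothesis implies the target. Later algorithms handle more terms but allow false positives. Servedio [13] learns $2^{O(\sqrt{\log n})}$ terms to constant accuracy in polynomial time from labeled examples. De, Diakonikolas and Servedio [3] learn the distribution of the satisfying assignments of a polynomial-size DNF in quasi-polynomial time. In the model of [12] an exponential dependence on $k$ is unavoidable, a phenomenon found in dual form by Kearns, Li and Valiant [8].

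The algorithm of [12] has a further feature: it never stores an example, and only updates counters. The clause elimination method of [14] needs far fewer examples, but it has to remember either the examples or the surviving clauses. In this paper we ask how many examples a given amount of memory can save.

The answer is that memory saves almost nothing until it can hold about $2^k$ whole examples. Let $k=\Theta(\log n)$ and $n^{-O(1)}\le\epsilon\le1/8$, and ignore factors $n^{o(1)}$. We prove that a learner making $o(\log n)$ passes needs either $4^k/\epsilon$ examples or $n2^k$ bits. Both quantities are optimal. A retuned version of the algorithm of [12], whose original analysis gives a factor $2^{10k}$, uses $4^k/\epsilon$ examples and $n$ bits. Clause elimination can be run with $2^k/\epsilon$ examples and $n2^k$ bits. The lower bound is our main contribution, and the two algorithms are adaptations of known ones.

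Superlinear memory lower bounds for learning began with Raz's work on parities. They have been extended to extractor matrices [11, 6], to noisy labels [5, 15], and to several passes [7, 9]. The extractor theorems of [5, 6] bound the number of examples only up to a constant in the exponent, whereas our whole question lies between $2^k$ and $4^k$. Closer problems are treated by Brown, Bun and Smith [2], whose results cover agnostic learning of $k$-term 2-DNF, and by Garg, Hastings, Pabbaraju and Sharan [4], who treat planted bicliques with several passes. In both works the memory bound is inversely proportional to the number of examples. Ours keeps its full strength while the number of examples is almost squared. One-pass bounds for planted Gaussian problems appear in [16].

Our proof first replaces the examples by a distribution with no low-degree Fourier coefficients. It then uses the truncated paths and the progress function of Raz [11]. As in [5], it exploits the fact that one example can raise a likelihood only slightly. Simulating several passes side by side is an idea from [7, 9].

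Section 2 fixes the model. Section 3 states the results and describes the ideas behind them. Section 4 verifies the algorithms, and Section 5 proves the lower bound.

## 2 Preliminaries

A term is identified with the set of indices of its variables. Targets are satisfiable, and no term of a target contains another. Let $D_f^+$ be the uniform distribution on $f^{-1}(1)$. We write $g\subseteq f$ if $g$ implies $f$, and $v_A=0$ if $v_i=0$ for all $i\in A$. As in [12], a set $A$ *suppresses* the terms that it meets. The logarithm to base 2 is written $\log$.

**Definition 1.** An *$(m,M,p)$-learner* for $k$-term MDNF, with parameters $\epsilon$ and $\delta$, receives $m$ independent examples from $D_f^+$ and reads them $p$ times in the same order. Between two reads it keeps only a state of $M$ bits. The next state is an arbitrary function of the current state, the example read, the current time, and a random string chosen in advance. The hypothesis $g$ is an arbitrary Boolean function determined by the final state and the random string. For every target $f$, with probability at least $1-\delta$, it must hold that
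$$g\subseteq f\qquad\text{and}\qquad \Pr_{v\sim D_f^+}[g(v)=0]<\epsilon .$$

The case $p=1$ is the oracle model of [12]. Unless stated otherwise, $\delta=1/3$.

For $T\subseteq\{1,\dots,n\}$ let $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. Norms and densities on $\{0,1\}^n$ refer to the uniform distribution $U$. Besides the inequalities of Chernoff, Hoeffding and Pinsker, we need only the hypercontractive inequality.

**Lemma 2.1** ([1]; see [10]). *If $H=\sum_Tc_T\chi_T$ and $q\ge2$, then $\|H\|_q^2\le\sum_T(q-1)^{|T|}c_T^2$.*

## 3 Results

The main result is the following lower bound, in which the integer $j$ may be chosen freely.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le j\le k/4$ and $p\ge1$, and put*
$$b=\sum_{i=0}^j\binom ki,\qquad \Delta=p\,k^2\,2^{6kp/j}.$$
*Suppose that $n\ge k\Delta/c$ and $2^{-n/2}\le\epsilon\le1/8$. Then every $(m,M,p)$-learner for $k$-term MDNF satisfies*
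$$m\ge \frac{c\,4^k}{b\,\epsilon}\qquad\text{or}\qquad M\ge\frac{c\,n2^k}{b\,\Delta}.$$
*In either case, $m\ge c2^k/\epsilon$ and $M\ge n-1$.*

**Corollary 3.2.** *Let $k\to\infty$ with $k\le n^{1/4}$, let $2^{-n/2}\le\epsilon\le1/8$, and let $p=o(\min\{k,\log n\})$. Then every $(m,M,p)$-learner has $m\ge4^{k-o(k)}/\epsilon$ or $M\ge n2^{k-o(k)}$.*

**Proof:** Put $u=\min\{k,\log n\}$ and $j=\lceil k\sqrt{p/u}\,\rceil$. Then $j=o(k)$, so $b\le(ek/j)^j=2^{o(k)}$. Also $kp/j\le\sqrt{pu}=o(u)$, so $\Delta=2^{o(k)}$ and $k\Delta\le n^{3/4+o(1)}$. □

The matching upper bounds need only one pass, and their hypotheses are in $k$-term MDNF.

**Theorem 3.3.** *Let $n\ge2$, $k\ge1$ and $0<\epsilon,\delta<1$, and put $\lambda=\ln(10k^2n/\delta)$.*

*(a) Algorithm COUNT learns $k$-term MDNF with $O(k^64^k\lambda/\epsilon)$ examples and $O(n(k+\log(\lambda/\epsilon)))$ bits, in time polynomial in $n$, $2^k$, $1/\epsilon$ and $\lambda$.*

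*(b) Algorithm STORE learns $k$-term MDNF with $O(k^22^k\lambda/\epsilon)$ examples and $O(k^22^kn\lambda)$ bits.*

STORE uses exhaustive search, and we do not claim that it runs in polynomial time. Together, the theorems determine all achievable exponents for log-term formulas.

**Corollary 3.4.** *Let $k=\Theta(\log n)$, $n^{-O(1)}\le\epsilon\le1/8$ and $1\le p=o(\log n)$, and let $\alpha,\beta$ be real constants. A $p$-pass learner with at most $2^{\alpha k+o(k)}/\epsilon$ examples and at most $n2^{\beta k+o(k)}$ bits exists if and only if*
$$(\alpha\ge2\text{ and }\beta\ge0)\qquad\text{or}\qquad(\alpha\ge1\text{ and }\beta\ge1).$$

We first outline the algorithms. COUNT, shown in Figure 1, follows the greedy strategy of [12]: it sets variables to 0 until a single term stands out. Suppressing $s$ terms will cost a factor of about $4^s$ in the number of usable examples. Detecting the variables of the remaining terms then takes about $4^{k-s}$ usable examples. The product is $4^k$ whatever $s$ is.

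COUNT reads its examples in batches of $N=\lceil2^{13}k^44^k\lambda/\epsilon\rceil$. The procedure SCAN$(C)$ reads one batch and finds the number $N_C$ of examples satisfying $C$. It returns $\tau=\sqrt{\lambda/N_C}$ and, for each $i$, the fraction $\hat q_i$ of those examples with $v_i=0$. The algorithm gives up if $N_C=0$, or if it would need more than $3k^2$ batches or more than $k$ terms.

```
Algorithm COUNT
begin
  g ← the empty disjunction;
  while more than 3εN/4 examples of a new batch have g(v) = 0 do
    A ← ∅;
    repeat
      SCAN(g(v) = 0 and v_A = 0);
      if A does not suppress all terms of g then          (case 1)
        V ← the union of the terms of g not suppressed by A
      else                                                (case 2)
        V ← { i ∉ A : q̂_i < 1/2 − τ };
        if q̂_i ≤ 1/(4k) for all i in V then
          add the term V to g and leave the repeat loop;
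      add to A an element i of V with the largest q̂_i;
  return g
end
```
*Figure 1: Algorithm COUNT*

STORE is shown in Figure 2. A *clause* is a disjunction of at most $k$ unnegated variables, the empty disjunction included. We put $L=\lceil2^k\ln(2k(n+1)^k/\delta)\rceil$. The function $h$ is the conjunction of all clauses satisfied by every stored example. It is recomputed from the stored examples when needed.

```
Algorithm STORE
begin
  for each of ⌈8kL/ε⌉ examples v do
    if h(v) = 0 then store v (give up if kL are already stored);
  return a k-term MDNF g ⊆ h with the most satisfying assignments
end
```
*Figure 2: Algorithm STORE*

The lower bound comes from the disjunction of an unknown set $S$ of $k$ variables. An example carries two kinds of information about $S$. Its low-degree statistics have bias about $2^{-k}$. These can be accumulated in counters, but they become useful only after about $4^k$ examples. The example also rules out the $2^{-k}$ fraction of all sets that lie among its zeros. We show that information of this second kind cannot be kept at much less than $n$ bits per example.

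## 4 Correctness

This section proves Theorem 3.3 by way of Lemmas 4.1 and 4.4.

**Lemma 4.1.** *With probability at least $1-\delta$, COUNT returns a disjunction $g$ of terms of $f$ with $\Pr[g(v)=0]<\epsilon$.*

We need two facts. Let $g$ consist of terms of $f$, and suppose that the event $C=\{g(v)=0,\ v_A=0\}$ has positive probability. Let $\nu$ be $D_f^+$ conditioned on $C$, and put $q_i=\nu(v_i=0)$. Call a term of $f$ *live* if it is neither in $g$ nor suppressed by $A$. Write $\nu(t)$ for the probability that $t$ is satisfied, and let $t^*$ be a live term maximizing it. Every positive example in $C$ satisfies a live term, so $\nu(t^*)\ge1/k$.

The first fact is a variant of [12, Fact 4.7], and the second is [12, Fact 4.3].

**Fact 4.2.** *Let $V\not\subseteq t^*$, and put $q^*=\max_{i\in V}q_i$. Then $q^*\ge1/(2k)$. If some $i\in V$ lies in exactly $d$ live terms, then also $q^*\ge1/(2(d+1))$.*

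**Proof:** Lowering a coordinate preserves the conditions $g(v)=0$ and $v_A=0$. Hence the $\nu$-probability that some live term not containing $i$ is satisfied is at most $2q_i$. Applied to an element of $V\setminus t^*$, this gives $\nu(t^*)\le2q^*$, and the first claim follows. Applied to the given $i$, it gives $1\le2q_i+d\,\nu(t^*)\le2(d+1)q^*$. □

**Fact 4.3.** *Suppose that $A$ suppresses all terms of $g$ and that at most $r$ terms are live. If $i$ lies in a live term $t$, then $q_i\le1/2-2^{-r}\nu(t)$. If $i\notin A$ lies in no live term, then $q_i=1/2$.*

**Proof:** For $i\notin A$, the quantity $1-2q_i$ is the $\nu$-probability that lowering $v_i$ makes $f$ false. This gives the second claim. For the first, choose from each other live term a variable outside $t$. Given that $t$ is satisfied, these variables are all 0 with probability at least $2^{1-r}$. In that case lowering $v_i$ makes $f$ false. □

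**Proof of Lemma 4.1:** By the Chernoff and Hoeffding bounds, each batch has the following properties, conditionally on the past, except with probability at most $(2n+1)e^{-\lambda}$.

- The while test succeeds if $\Pr[g=0]\ge\epsilon$, and fails if $\Pr[g=0]\le\epsilon/2$.
- SCAN$(C)$ has $|\hat q_i-q_i|\le\tau$ for all $i$. If $N\Pr[C]\ge8\lambda$, it also has $N_C\ge N\Pr[C]/2$.

With probability at least $1-\delta$ these properties hold for all of the at most $3k^2$ batches. We assume that they do.

Let $s$ be the number of terms of $f$ suppressed by $A$. We show by induction that at every call of SCAN, $g$ consists of terms of $f$, $|A|\le s$, and
$$\Pr[C]\ \ge\ \frac\epsilon2\Bigl(1-\frac1{2k}\Bigr)^{|A|}4^{-s}.\tag{1}$$
The while test gives (1) when $A=\emptyset$. Whenever (1) holds, we have $\Pr[C]\ge(\epsilon/4)4^{-s}>0$, so $s\le k-1$ and
$$\tau\le\frac{2^{-(k-s)}}{32k^2}\le\frac1{64k^2}.\tag{2}$$

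In case 1, $V$ contains a term of $g$, so $V\not\subseteq t^*$.

In case 2, Fact 4.3 and (2) show that every element of $V$ lies in a live term, and that $V$ contains every live term $t$ with $\nu(t)\ge1/(8k^2)$. In particular $V\supseteq t^*$. If $V=t^*$, every other live term has a variable outside $V$, and so has probability less than $1/(8k^2)$. Then $q_i\le1/(8k)$ for all $i\in V$, and the algorithm adds the new term $t^*$ to $g$. If $V\ne t^*$, then $q^*\ge1/(2k)$ by Fact 4.2, and the algorithm stays in the loop.

Thus Fact 4.2 applies whenever an element $i$ is added to $A$. If $i$ lies in $d$ live terms, then $\Pr[C]$ is multiplied by
$$q_i\ge q^*-2\tau\ge\Bigl(1-\frac1{2k}\Bigr)q^*\ge\Bigl(1-\frac1{2k}\Bigr)\frac1{2(d+1)}.$$
In case 1, $s$ grows by at least $d+1$. In case 2 it grows by $d\ge1$, and $2(d+1)\le4^d$. So (1) and $|A|\le s$ are preserved.

Each new term is therefore found within $k$ scans. At most $k^2+k+1\le3k^2$ batches are read, and the last while test gives $\Pr[g=0]<\epsilon$. □

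COUNT keeps only $g$, $A$ and $O(n)$ counters of $O(\log N)$ bits. This proves Theorem 3.3(a). Part (b) follows from the next lemma.

**Lemma 4.4.** *With probability at least $1-\delta$, STORE does not give up and returns $g\subseteq f$ with $\Pr[g(v)=0]<\epsilon$.*

**Proof:** An example that is not stored satisfies $h$. So $h$ is always the conjunction of the clauses satisfied by all examples read so far. If $f(x)=0$, choose from each term a variable that is 0 in $x$. The resulting clause is satisfied by all positive examples and not by $x$. Hence $h\subseteq f$.

Extend the examples to an infinite sequence, and fix a term $t$. The first $L$ examples satisfying $t$ are independent and uniform on the subcube of $t$. Each violates a given clause disjoint from $t$ with probability at least $2^{-k}$. There are at most $(n+1)^k$ clauses. So with probability at least $1-\delta/2$, for every term $t$, these $L$ examples eliminate all clauses disjoint from $t$. From then on $t$ implies $h$, and no example satisfying $t$ is stored. Thus at most $kL$ examples are stored.

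By the Chernoff bound, with probability at least $1-\delta/2$, every term of probability at least $\epsilon/(2k)$ is satisfied by at least $L$ of the examples read. The disjunction of these terms then implies $h$ and has error at most $\epsilon/2$. The formula returned implies $f$ and has at least as many satisfying assignments. □

## 5 The lower bound

We first treat disjunctions. Let $S$ be a uniformly random $k$-element subset of $\{1,\dots,n\}$, and let $D_S$ be uniform on $\{x:x_S\ne0\}$. Call a set $G\subseteq\{0,1\}^n$ *good for $S$* if
$$U(G)-U(G\mid x_S=0)\ge1/4 .$$
A *program* is a machine as in Definition 1, with no random string, whose output is a set $G$.

**Lemma 5.1.** *Let $1\le j\le k/3$, $b=\sum_{i=0}^j\binom ki$ and $Q=n/(k^22^{6kp/j})$, and suppose $Q\ge1000kp$. Suppose that a $p$-pass program with $M$ bits, given $m$ independent inputs from $D_S$, outputs a set good for $S$ with probability at least $1/2$ over $S$ and the inputs. Then $m\ge2^k/4$, and*
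$$m>\frac{4^k}{400b}\qquad\text{or}\qquad M\ge\frac{Q2^k}{100pb}.$$

The proof needs five facts, throughout which the parameters are as in the lemma. Note that $k\ge3$, $4\le b\le2^{k-1}$ and $k^2/n\le1/1000$.

Call a function $\psi$ of $S$ a *$K$-weight* if $0\le\psi\le K$ and $\mathbb E_S\psi\le1$. Put $\psi_T=\mathbb E_S[\psi(S)1_{T\subseteq S}]$. For $|T|=i$ we have $\psi_T\le K(k/n)^i$, and the sum of these $\psi_T$ is at most $\binom ki$. Hence
$$\sum_{|T|=i}\psi_T^2\le \frac{K\,(k^2/n)^i}{i!}.\tag{3}$$

**Fact 5.2.** *A fixed set $G$ is good for at most an $8k^2/n$ fraction of the sets $S$.*

**Proof:** Let the fraction be $\gamma>0$, and let $\psi$ be $1/\gamma$ times the indicator of these sets. Put
$$H(x)=\mathbb E_S\bigl[\psi(S)\,2^k1_{x_S=0}\bigr]=\sum_T\psi_T\chi_T(x).$$
Then $\mathbb EH=1$, and goodness gives $1/4\le\mathbb E[(1_G-\frac12)(1-H)]\le\frac12\|H-1\|_2$. By (3), $\|H-1\|_2^2\le2k^2/(\gamma n)$. □

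Next we remove the low-degree part of $D_S$. The density of $D_S$ is $1-\frac1{2^k-1}\sum_{\emptyset\ne T\subseteq S}\chi_T$. Define
$$\xi_S=-\frac1{2^k-1}\sum_{T\subseteq S,\ |T|>j}\chi_T .$$

**Fact 5.3.** *The function $1+\xi_S$ is the density of a distribution $D'_S$, and $\xi_S\le b/(2^k-1)\le1$. If $m\le4^k/(400b)$, then the $m$-fold products of $D_S$ and $D'_S$ are within total variation distance $1/10$.*

**Proof:** Let $J=\sum_{T\subseteq S,\,1\le|T|\le j}\chi_T$, so that $|J|\le b-1$ and $\mathbb EJ^2=b-1$. The function $1+\xi_S$ is the density of $D_S$ plus $J/(2^k-1)$. Where $x_S=0$ it equals $(b-1)/(2^k-1)$. Elsewhere it equals $(2^k+J)/(2^k-1)\ge1/2$. Since $\mathbb E\xi_S=0$, the first two claims follow. Moreover
$$\chi^2(D_S\|D'_S)\le2^{-k}\frac{b-1}{2^k-1}+\frac{2(b-1)}{(2^k-1)^2}\le\frac{4b}{4^k}.$$
Relative entropy is at most the $\chi^2$ divergence and is additive over products. By Pinsker's inequality the distance is at most $\sqrt{2mb/4^k}<1/10$. □

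From now on put
$$K=2^{4kp},\qquad r=\frac{Q(2^k-1)}{2eb}\ge1,\qquad F_\psi(x)=\mathbb E_S[\psi(S)\xi_S(x)].$$

**Fact 5.4.** *For every $K$-weight $\psi$, we have $1+F_\psi\ge0$ and $\mathbb E_{x\sim U}(1+F_\psi(x))^r\le1+4^{-k}$.*

**Proof:** The first claim holds because $\xi_S\ge-1$. Put $H=(2^k-1)F_\psi=-\sum_{|T|>j}\psi_T\chi_T$. Then $\mathbb EH=0$, and $H\le b$ by Fact 5.3. For $2\le q\le Q$, Lemma 2.1 and (3) give
$$\|H\|_q^2\le K\sum_{i>j}\frac{(qk^2/n)^i}{i!}\le K\Bigl(\frac{qk^2}n\Bigr)^{j+1}\le2^{4kp-6kp}\Bigl(\frac qQ\Bigr)^{j+1}\le4^{-k}\Bigl(\frac qQ\Bigr)^2.$$
With $\theta=Q/(2eb)$ we have $(1+F_\psi)^r\le e^{\theta H}$. For every real $z$,
$$e^z\le1+z+\sum_{2\le q\le Q}\frac{|z|^q}{q!}+\sum_{q>Q}\frac{\max\{z,0\}^q}{q!}.$$
Using $q!\ge(q/e)^q$, we obtain
$$\mathbb Ee^{\theta H}\le1+\sum_{2\le q\le Q}\Bigl(\frac{e\theta2^{-k}}{Q}\Bigr)^q+\sum_{q>Q}\Bigl(\frac{e\theta b}q\Bigr)^q\le1+\sum_{q\ge2}\Bigl(\frac{2^{-k}}{2b}\Bigr)^q+\sum_{q>Q}2^{-q}.$$
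Each of the last two sums is at most $4^{-k}/2$. □

Let $\Pr_0$ refer to independent uniform inputs $x^1,\dots,x^m$, and $\Pr_S$ to independent inputs from $D'_S$. Let $\Pr_*$ be the joint law of a random $S$ and inputs drawn according to $\Pr_S$.

Consider any one-pass program. Let $V_t$ be its state after $t$ inputs, and put $\mu_t(u)=\Pr_0[V_t=u]$. For reachable states $u$ define recursively
$$\ell_t(u,S)=\frac{\Pr_S[V_t=u\text{ and the run is not cut before time }t]}{\mu_t(u)},$$
where the run is *cut* at the first time $t$ with $\ell_t(V_t,S)>2$. Put $\ell'_t=\ell_t1_{\ell_t\le2}$. Then $\ell_0=1$ and
$$\ell_{t+1}(V_{t+1},S)=\mathbb E_0\bigl[\ell'_t(V_t,S)\,(1+\xi_S(x^{t+1}))\bigm|V_{t+1}\bigr].\tag{4}$$
In particular $\ell_t\le4$. Put $\sigma_t(u)=\mathbb E_S[\ell_t(u,S)1_{\ell_t(u,S)>2}]$. The $\Pr_*$-probability of being cut at time $t$ in state $u$ is then $\mu_t(u)\sigma_t(u)$.

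**Fact 5.5.** *If $t\le4^k$ and $\sigma_t(u)\ge2/K$, then $\mu_t(u)\le e(3/4)^r$.*

**Proof:** Put $\sigma=\sigma_t(u)$ and $\Gamma=\{S:\ell_t(u,S)>2\}$, so that $\Pr[S\in\Gamma]\le\sigma/2$. For $i\le t$ let
$$Z_i=\sigma+\mathbb E_S[1_\Gamma(S)\,\ell_i(V_i,S)],$$
and define $Z'_i\le Z_i$ in the same way from $\ell'_i$. The function $\psi=1_\Gamma\,\ell'_i(V_i,\cdot)/Z'_i$ has mean at most 1 and is bounded by $2/\sigma\le K$. So it is a $K$-weight, and it does not depend on $x^{i+1}$. By (4),
$$Z_{i+1}=\mathbb E_0\bigl[Z'_i\,(1+F_\psi(x^{i+1}))\bigm|V_{i+1}\bigr].$$
Jensen's inequality and Fact 5.4 give $\mathbb E_0Z_{i+1}^r\le(1+4^{-k})\,\mathbb E_0Z_i^r$. Now $Z_0\le3\sigma/2$, while $Z_t=2\sigma$ when $V_t=u$. Hence $\mu_t(u)(2\sigma)^r\le e(3\sigma/2)^r$. □

We return to the $p$-pass program. Let $Y^i_t$ be its state after reading $x^t$ in pass $i$, and define the record
$$R_{a,t}=\bigl((Y^1_t,\dots,Y^a_t),\,(Y^1_m,\dots,Y^a_m)\bigr).$$
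Say that a function $R$ of the inputs is *revealing* if the value $\rho$ that it takes satisfies $\Pr_S[R=\rho]>4\Pr_0[R=\rho]$. This is an event under $\Pr_*$.

**Fact 5.6.** *If $1\le m\le4^k/(400b)$ and $M<Q2^k/(100pb)$, then $\Pr_*[R_{p,m}\text{ is revealing}]\le1/10$.*

**Proof:** Put $\Lambda=120(2m)^p$. Since $2m\le4^k/200$, we have $2\Lambda^2\le K$, and in particular $\Lambda\le2^{2kp}$. Also
$$r\log(4/3)\ge\frac{Q2^k}{16b}\ge3pM+2kp+4,$$
which gives
$$2^{3pM}\cdot4e(3/4)^r\le1/\Lambda.\tag{5}$$
Let $\eta_a=\max_{1\le t\le m}\Pr_*[R_{a,t}\text{ is revealing}]$, so that $\eta_0=0$. We shall prove
$$\eta_a\le2m\,(\eta_{a-1}+6/\Lambda)\qquad(1\le a\le p).\tag{6}$$
This yields $\eta_p\le12(2m)^p/\Lambda=1/10$.

Fix $a$ and $t_0$, and write $R=R_{a,t_0}$. Let $s_0$ be the initial state. For each list $s=(s_1,\dots,s_{a-1})$ of states, define a one-pass program $\Pi_s$ as follows. It runs passes $1,\dots,a$ side by side, starting pass $i$ from $s_{i-1}$, and at time $t_0$ it saves a copy of its $a$ current states. It uses at most $2aM$ bits. Its quantities are written $\mu^s_t$, $\ell^s_t$ and $\sigma^s_t$.

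Let $s^*=(Y^1_m,\dots,Y^{a-1}_m)$. By induction on the pass, $s=s^*$ if and only if the first $a-1$ simulated passes of $\Pi_s$ end in $s$. A value $\rho$ of $R$ specifies a list $s$, and $R=\rho$ if and only if $\Pi_s$ ends in state $\rho$.

Let $E$ be the event that the run of $\Pi_{s^*}$ is cut at some time. Then $\Pr_S[R=\rho\text{ and not }E]\le2\Pr_0[R=\rho]$. For a revealing value $\rho$, the right side is less than half of $\Pr_S[R=\rho]$. Summing over these values and averaging over $S$ gives
$$\Pr_*[R\text{ is revealing}]\le2\Pr_*[E].\tag{7}$$

We now bound the probability that the cut occurs at a given time $t$. For lists $y$ and $s$ of $a-1$ states, define two probabilities under $\Pr_S$.

- $A_S(y,s)$ is the probability that $x^1,\dots,x^t$ take pass $i$ from $s_{i-1}$ to $y_i$ for all $i<a$.
- $B_S(y,s)$ is the probability that $x^{t+1},\dots,x^m$ take pass $i$ from $y_i$ to $s_i$ for all $i<a$.

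Define $A_0$ and $B_0$ likewise under $\Pr_0$. Then $R_{a-1,t}=(y,s)$ has probability $A_SB_S$ under $\Pr_S$, and $A_0B_0$ under $\Pr_0$. If the first $t$ inputs are uniform and the others come from $D'_S$, it has probability $A_0B_S$. Therefore
$$\sum_{y,s}A_0(y,s)B_S(y,s)=1.\tag{8}$$

For a state $u$ of $\Pi_s$, let $y(u)$ list the current states of its first $a-1$ passes. The probability that $\Pi_{s^*}$ is cut at time $t$ is
$$\mathbb E_S\sum_{s,u}\mu^s_t(u)\,\ell^s_t(u,S)\,1_{\ell^s_t(u,S)>2}\;B_S(y(u),s).$$
We divide the triples $(S,s,u)$ into three classes.

*Triples with $B_S>\Lambda B_0$.* They contribute at most the $\Pr_*$-probability that $B_S>\Lambda B_0$ holds at $(y,s)=R_{a-1,t}$. When it holds, either $R_{a-1,t}$ is revealing, or $A_SB_S\le4A_0B_0$ and hence $A_S\le4A_0/\Lambda$. The first event has probability at most $\eta_{a-1}$. By (8), the second has probability at most $4/\Lambda$.

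*Other triples with $\sigma^s_t(u)\ge\Lambda^{-2}$.* Since $\Lambda^{-2}\ge2/K$, Fact 5.5 applies. There are at most $2^{3pM}$ pairs $(s,u)$, and we have $\sigma^s_t(u)\le4$ and $B_S\le1$. By (5), these triples contribute at most $1/\Lambda$.

*The remaining triples.* They contribute at most
$$\Lambda\cdot\Lambda^{-2}\sum_{s,u}\mu^s_t(u)B_0(y(u),s)=\frac1\Lambda,$$
because each summand is the $\Pr_0$-probability that $s^*=s$ and $\Pi_s$ is in state $u$ at time $t$.

Summing over $t$ gives $\Pr_*[E]\le m(\eta_{a-1}+6/\Lambda)$. With (7), this proves (6). □

**Proof of Lemma 5.1:** On uniform inputs the output is independent of $S$, so by Fact 5.2 it is good with probability at most $8k^2/n$. The total variation distance between $D_S$ and $U$ is $2^{-k}$. Hence $1/2\le m2^{-k}+8k^2/n$, and $m\ge2^k/4$.

Suppose that both of the other inequalities fail. By Fact 5.3, the output is good with $\Pr_*$-probability at least $2/5$. On the other hand, the output is a function $G(\rho)$ of the value $\rho$ of $R_{p,m}$. By Facts 5.6 and 5.2, it is good with $\Pr_*$-probability at most
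$$\frac1{10}+4\sum_\rho\Pr_0[R_{p,m}=\rho]\;\mathbb E_S\bigl[1_{G(\rho)\text{ is good for }S}\bigr]\le\frac1{10}+\frac{32k^2}n<\frac25 .$$
This is a contradiction. □

It remains to bring in the factor $1/\epsilon$.

**Proof of Theorem 3.1:** Choose an integer $w\ge0$ with $8\epsilon\le2^{-w}<16\epsilon$. Name the variables $z_0,\dots,z_w$ and $x_1,\dots,x_{n'}$, where $n'=n-w-1\ge n/2$. For a random $(k-1)$-element set $S\subseteq\{1,\dots,n'\}$, take the $k$-term target
$$f_S=z_0\vee\bigvee_{i\in S}z_1\cdots z_w\,x_i .$$
Call a positive example *informative* if $z_0=0$. This has probability $\pi=\gamma/(1+\gamma)$, where $\gamma=2^{-w}(1-2^{1-k})$. Thus $\pi$ does not depend on $S$, and $2\epsilon\le\pi\le16\epsilon$. The $x$-part of an informative example has distribution $D_S$. The other examples are uniform subject to $z_0=1$.

Given the hypothesis $g$, let $G=\{x:g(0,1,\dots,1,x)=1\}$. If the learner succeeds, $G$ contains no $x$ with $x_S=0$ and more than half of the other $x$. So $G$ is good for $S$.

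By Markov's inequality, with probability at least $2/3-1/6=1/2$ the learner succeeds and at most $96\epsilon m$ examples are informative. The random string, the positions of the informative examples and the values of the other examples are jointly independent of $S$. We can therefore fix them so that at most $96\epsilon m$ positions are informative and the conditional probability of success is at least $1/2$. What remains is a $p$-pass program with $M$ bits, reading at most $96\epsilon m$ independent inputs from $D_S$.

Apply Lemma 5.1 with $n'$ and $k-1$ in place of $n$ and $k$. We have $j\le(k-1)/3$, and the value of $Q$ is at least $pn/(2\Delta)\ge1000kp$ when $c\le1/2000$. The lemma gives $m\ge c2^k/\epsilon$ and the stated alternative, with $c=10^{-6}$.

Finally, take as target a random one of the $2^n$ monotone conjunctions. A successful hypothesis lies inside the target subcube and covers more than half of it, so it succeeds for only one target. For each random string there are at most $2^M$ hypotheses. Hence $2^{M-n}\ge2/3$, and $M\ge n-1$. □

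**Remark.** For $\epsilon=1/8$ the alternative in Theorem 3.1 does not depend on the strict condition $g\subseteq f$. Suppose that the hypothesis may also err on less than $1/8$ of the negative examples. When the target is the disjunction over $S$, the set $g^{-1}(1)$ is still good for $S$, so Lemma 5.1 applies directly. We do not know whether Corollary 3.4 remains true with $\Omega(\log n)$ passes.
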